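# A Square-Root Law for Distributed Multi-Task Learning with Generic Coordinate-Wise Updates and Smooth Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded schemes for distributed multi-task learning (DMTL) handle a non-linear global update by delivering every local update to every worker. We study the cost of delivering only the models, when the global update applies one function to each coordinate of long vectors. Our converse covers real-valued schemes with smooth encoders and decoders, any number of rounds and any coding across coordinates. It assumes a generic update, meaning that its derivatives at rational points are algebraically independent. For every data placement, we prove that two linear shuffles, valid for all updates, come within a factor of two of both loads of any such scheme. When batches are numerous, the storage budgets allow two copies of the data, and no budget exceeds half of it, we determine the uplink–downlink region within a universal constant. This holds for heterogeneous budgets and model sizes, and random placement attains it. Consider also homogeneous systems with sufficiently many batches $N$, replication $\rho$, and $M$ model symbols per coordinate. If each worker stores a vanishing fraction of the data and $1/\rho\ll M/N\ll\rho$, both optimal loads are $(2+o(1))\sqrt{NM/\rho}$. Linear updates can be polynomially cheaper. The constructions work over every field. Over finite fields we prove the converse only for black-box schemes, with an additive loss.

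## I. Introduction

In distributed learning, workers exchange long vectors at every iteration, and this traffic often dominates the running time. Coding can turn replicated data into lower traffic. Coded caching [4], [5] does this for content delivery. Coded distributed computing does it for MapReduce [6], for workers connected through a server [7], and for multistage computations [8]. In these problems, $\rho$-fold replication divides the load by about $\rho$. Linear aggregation has been studied as linearly separable computation [9], recently with heterogeneous placement [10].

Multi-task learning often uses non-linear aggregation. Hu et al. [2], [3] treat it by letting every node that performs the update recover all local updates. We call this requirement *omniscience*; it is a relayed form of cooperative data exchange [11]. Cheng, Wang, Zhang and Wu [1] address its optimal loads under heterogeneous placement. Omniscience gains little from replication. If a worker stores at most half of the $N$ batches, both loads are at least $N/2$.

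A worker, however, needs only its own model. Moreover, many updates act separately on each coordinate, such as the proximal step of $\ell_{2,1}$-regularized multi-task learning [12] and coordinate-wise robust aggregation [13]. The coordinates can then be divided among the workers, and coded shuffling applies. Aharoni and Kushilevitz [14] obtained a related saving in the number-on-the-forehead model.

The difficulty is the converse. A scheme might compute the update although no party ever learns its argument. Cut-set bounds do not exclude this. Parameter counting does not exclude it either, because an encoder acting on many coordinates has more variables than the update itself. For linear updates such schemes exist, and they are much cheaper.

This paper resolves the question for generic updates in Abelson's model of smooth real-valued messages [15]. Our contributions are the following.

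- For every placement, each smooth scheme for a generic update can be replaced by two linear shuffles with at most twice its loads (Theorem 1). If no worker stores everything, one round cannot beat the uplink bound for omniscience.
- For heterogeneous storage fractions of at most $1/2$ with sum at least $2$, and for many batches, we determine the load region within a universal constant (Theorem 2). In the homogeneous limit described in the abstract we also find the exact leading constant (Theorem 3).
- With $N=K$ batches, $K$ scalar tasks and a fixed storage fraction of at most $1/2$, the optimal loads are $K^{1/2+o(1)}$ (Theorem 4). Omniscience costs $\Theta(K)$.
- On suitable placements with $M=N$, every linear update has loads $O(N\log^2K/\rho)$ (Proposition 1). The square root is therefore a cost of non-linearity.

The shuffle primitives come from [4]–[7] and [21]. Averaging an acyclic bound over orders follows [18], [19]. The use of differential equations to rule out superpositions goes back to Hilbert and Ostrowski [16], and Lemma 5 is a formal relative of results on linear superpositions [17]. The new step is to deform an entire interactive scheme by a derivation of the field $\mathbb R$, which works for any number of coordinates.

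Section II gives the model and Section III the results. Sections IV and V prove the theorems, and Section VI concludes. The appendices contain the remaining proofs.

We write $[a:b]=\{a,\ldots,b\}$, $[b]=[1:b]$ and $y^+=\max\{y,0\}$. For numbers $\mu_k$ indexed by workers, $\mu(\mathcal S)=\sum_{k\in\mathcal S}\mu_k$. For $p\in(0,1)^K$ and $\mathcal T\subseteq[K]$, let $P_p(\mathcal T)=\prod_{k\in\mathcal T}p_k\prod_{k\notin\mathcal T}(1-p_k)$.

## II. Problem Formulations

### A. The Distributed Multi-Task Learning System

There are a server, called party $0$, and $K\ge2$ workers. Worker $k$ stores the batches indexed by $\mathcal Z_k\subseteq[N]$, and $r_k=|\mathcal Z_k|$. Batch $n$ is stored by a nonempty set $\mathcal K_n$ of workers. They know its local update $\mathbf v_n\in\mathbb F^E$, where $\mathbb F$ is a field.

Let $x_e\in\mathbb F^N$ list the $e$-th entries of $\mathbf v_1,\ldots,\mathbf v_N$. The global update is a map
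$$\phi=(\phi_1,\ldots,\phi_K):\mathbb F^N\to\mathbb F^M,$$
where $\phi_k$ has $m_k\ge1$ components and $M=\sum_km_k$. Worker $k$ must obtain
$$\omega_k=(\phi_k(x_1),\ldots,\phi_k(x_E)).$$

A scheme follows a fixed finite schedule of transmissions of two kinds.

- **Uplink process:** A worker sends the server one symbol computed from its *view*. This view consists of its local updates and the downlink symbols sent so far.
- **Downlink process:** The server broadcasts one symbol computed from its view, which consists of the uplink symbols sent so far.

At the end, worker $k$ computes $\omega_k$ from its view. The loads $L_{\rm up}$ and $L_{\rm down}$ are the numbers of symbols of each kind, divided by $E$. A *round* is an uplink phase followed by a downlink phase.

A scheme over $\mathbb R$ is **smooth** if, on some nonempty open set of inputs, it is correct and all its functions are $C^\infty$ near the views that occur. This includes piecewise smooth schemes. The functions may depend on $\phi$ in any way. Some regularity is needed, since otherwise one real number could carry arbitrarily many.

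A $C^\infty$ update with scalar components $\phi^1,\ldots,\phi^M$ is **generic** if the numbers
$$\partial^\gamma\phi^j(a),\qquad j\in[M],\quad a\in\mathbb Q^N,\quad|\gamma|\ge1,$$
are algebraically independent over $\mathbb Q$.

Every $C^\infty$ update becomes generic almost surely after adding $\epsilon\sum_\gamma c_\gamma x^\gamma/\gamma!$, where $\epsilon>0$ and the $c_\gamma$ are independent standard Gaussian vectors. Indeed, by Hermite interpolation, finitely many of the derivatives have a nondegenerate Gaussian law. There are only countably many polynomial relations to exclude.

A **two-shuffle scheme** chooses a set $\mathcal G_e\subseteq[0:K]$ of *evaluators* for each coordinate $e$. A linear round delivers $x_e$ to the parties in $\mathcal G_e$, who compute $y_e=\phi(x_e)$. A second round, linear in the $y_e$, delivers the $k$-th block of every $y_e$ to worker $k$. Such a scheme is correct for all inputs and all updates.

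### B. Existing Results

**Lemma 1 (Omniscience [1], [2]).** A one-round scheme over a finite field in which all workers recover all local updates satisfies
$$L_{\rm up}\ge\frac{KN-\sum_kr_k}{K-1},\qquad L_{\rm down}\ge N-\min_kr_k.\tag{1}$$

**Lemma 2 (Coded exchange [6], [7]).** Let $\mathcal Q\subseteq[K]$ and $|\mathcal Q|\ge2$. Suppose that each member wants at most $b$ symbols known to all other members, where $|\mathcal Q|-1$ divides $b$. Over any field, one linear round with $b|\mathcal Q|/(|\mathcal Q|-1)$ uplink symbols and $b$ downlink symbols suffices.

To see this, pad each wanted string to length $b$ and divide it equally among the other members. Each member uploads the sum of its parts, and the server broadcasts the differences of consecutive uploads. A member recovers all uploads from its own and cancels the parts it knows. We ensure divisibility by multiplying $E$ by $K!$.

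**Lemma 3 ([20, Theorem 2.6]).** For every $\epsilon>0$ there are an integer $C\ge2$ and $\epsilon'>0$ with the following property. For all large even $n$, some graph on $V=C^n$ vertices misses at most $V^{2-\epsilon'}$ edges, and its edges split into at most $V^{1+\epsilon}$ induced matchings.

## III. Main Results

### A. Optimality Results

The lower bounds in Theorems 1–4 hold for every $E$. The constructions in Theorems 2–4 and Proposition 1 work over every field, for a suitable $E$ and its multiples.

**Theorem 1 (Arbitrary placement).** Fix any placement and a generic update. Consider a smooth scheme with loads $(L_{\rm up},L_{\rm down})$.

(a) There is a smooth scheme with the same schedule in which every transmitted symbol is an affine function of the vectors $x_e$ and $\phi(x_e)$, $e\in[E]$.

(b) There is a two-shuffle scheme over $\mathbb R$ with loads at most $(2L_{\rm up},2L_{\rm down})$.

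(c) If the given scheme has one round and all $r_k<N$, it satisfies the uplink bound in (1).

Next, fix storage fractions $0<\mu_k\le1/2$ with $\rho=\sum_k\mu_k\ge2$. Define
$$\Gamma=\max_{\emptyset\ne\mathcal S\subseteq[K]}\min\left\{N,\ m(\mathcal S),\ \sqrt{\frac{N\,m(\mathcal S)}{\mu(\mathcal S)}}\right\},\qquad\Lambda=\max\left\{\Gamma,\frac N\rho\right\}.\tag{2}$$

Call a placement *typical* if, for each nonempty $\mathcal T$, at most $2NP_{\mu/2}(\mathcal T)$ batches have $\mathcal K_n=\mathcal T$. A typical placement has $r_k\le\mu_kN$.

Suppose that worker $k$ takes each batch independently with probability $\mu_k/2$, and that a batch taken by nobody is redrawn. We have $P_{\mu/2}(\emptyset)\le\exp(-1)<1/2$. Hence this placement is typical with probability tending to one as $N\to\infty$, with $K$ and the $\mu_k$ fixed.

**Theorem 2 (Heterogeneous systems).** Let $0<\mu_k\le1/2$ and $\rho\ge2$.

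(a) For a generic update and any placement with $r_k\le\mu_kN$, every smooth scheme has $L_{\rm up}\ge\Lambda/12$ and $L_{\rm down}\ge\Gamma/12$. If $L_{\rm up}\le N/2$, then also $L_{\rm down}\ge\Lambda/12$.

(b) Every typical placement has a two-shuffle scheme with loads at most $(24\Lambda,12\Lambda)$, and one with loads at most $(N,12\Gamma)$.

Up to universal constants, the load region is thus the union of the quadrants with corners $(\Lambda,\Lambda)$ and $(N,\Gamma)$.

**Theorem 3 (Square-root law).** Consider a sequence of systems with $m_k=M/K$ and integers $\rho$ such that
$$\rho/K\to0,\qquad M\rho/N\to\infty,\qquad N\rho/M\to\infty.$$
For generic updates and any placements with $r_k\le\rho N/K$, each load of every smooth scheme is at least
$$(2-o(1))\sqrt{NM/\rho}.$$
If $\binom K\rho$ divides $N$, some such placement has a two-shuffle scheme with both loads at most $(2+o(1))\sqrt{NM/\rho}$.

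**Theorem 4 (Few batches).** Let $N=K$ and $m_k=1$, and fix $0<\mu\le1/2$ and $\epsilon>0$. For large $K$, consider placements with $r_k\le\mu K$. Every smooth scheme for a generic update has both loads at least $\sqrt{K/\mu}/12$. Some such placement has a two-shuffle scheme with both loads $O(K^{1/2+\epsilon})$.

**Remark 1 (Key idea).** The high-order derivatives of a generic update behave like an independent source, available only to parties that know all of $x_e$. Informing $g$ evaluators costs about $Ng/\rho$. Distributing their results costs about $M/g$. The best choice of $g$ gives the square root.

Genericity cannot be replaced by a rank condition on the Jacobian.

**Proposition 1 (Linear updates).** Let $t=\lceil\log_2K\rceil+1$, let $1\le h<K$, and put $\rho=th$. Suppose that $K\binom Kh^t$ divides $N$ and that $m_k=N/K$. There is a placement with $r_k\le\rho N/K$ on which every linear update has a one-round linear scheme with both loads at most $t^2N/\rho$.

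If $\rho\le K/2$, a generic update needs loads at least $N/(12\sqrt\rho)$ on the same placement, by Theorem 2. For $h=\lceil\sqrt K\rceil$ the gap is a factor of at least $K^{1/4-o(1)}$.

Over $\mathbb F_q$, call a deterministic scheme *black-box* if it accesses $\phi$ only by evaluating it, and is correct for all updates and inputs.

**Proposition 2 (Finite fields).** Let $E\le q^N/2$. Consider a black-box scheme with at most $\kappa$ evaluations per party. The lower bounds of Theorems 2–4 hold with each load $L$ replaced by $L+\varepsilon$, where
$$\varepsilon=\log_q2+(K+1)\log_q(\kappa+1).$$

**Remark 2 (Task-relationship updates).** Some updates also depend on a sum over coordinates, such as the Gram matrix $\sum_ex_ex_e^\top$ in task-relationship learning [22]. After the first shuffle, the evaluators can exchange partial sums in one extra round. Its load vanishes as $E\to\infty$, so the two-shuffle upper bounds extend to these updates.

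### B. Numerical Results

The *symmetric placement* divides the batches equally among the $\rho$-subsets of workers. Divide the coordinates equally among the $g$-subsets, and let $m_k=M/K$. Section V-C shows that the resulting loads are
$$L_{\rm up}=\frac{Ng(K-\rho)}{K\rho}+\frac{M(K-g)}{Kg},\qquad L_{\rm down}=\frac{Ng(K-\rho)}{K(\rho+1)}+\frac{M(K-g)}{K(g+1)}.\tag{3}$$

**Table I.** Load pairs $(L_{\rm up},L_{\rm down})$ for $K=M=12$ and $g=1$.

| $\rho$ | $N$ | Update at the server | Omniscience bound (1) | Two shuffles (3) |
|---|---|---|---|---|
| 2 | 66 | (66, 12) | (60, 55) | (38.5, 23.83) |
| 3 | 220 | (220, 12) | (180, 165) | (66, 46.75) |
| 4 | 495 | (495, 12) | (360, 330) | (93.5, 71.5) |
| 6 | 924 | (924, 12) | (504, 462) | (88, 71.5) |

### C. An Example of the Proposed Scheme

Let $K=3$, $N=6$, $m_k=1$ and $E=6$. Worker $k$ stores all batches except $2k-1$ and $2k$. It evaluates all coordinates except $2k-1$ and $2k$.

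- **First round:** Worker $k$ lacks eight input symbols, all known to the other two workers. Split them into halves $s_k'$ and $s_k''$. With indices modulo $3$, worker $k$ uploads $X_k=s'_{k+1}+s''_{k-1}$. The server broadcasts $X_1-X_2$ and $X_2-X_3$. This uses 12 uplink and 8 downlink symbols.
- **Second round:** Worker $k$ now lacks two entries of $\omega_k$, both computed by the other two workers. The same exchange uses 3 uplink and 2 downlink symbols.

The loads are $(5/2,5/3)$ for every $\phi$, whereas (1) gives $(3,2)$.

## IV. Proof of Theorem 1

We transform the scheme into a linear scheme for the following *reduced problem*. It is specified by sets $\mathcal G_e\subseteq[0:K]$ and matrices $\Phi_e\in\mathbb R^{M\times N}$.

- The inputs are independent variables $x_e\in\mathbb R^N$ and $\eta_e\in\mathbb R^M$. Workers hold entries of $x_e$ as before.
- Each party in $\mathcal G_e$ also holds $\eta_e$ from the start, and must output $x_e$.
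- Worker $k$ must output the $k$-th block of $\Phi_ex_e+\eta_e$ for every $e$.

**Lemma 4.** Given a smooth scheme for a generic update, there are nonempty sets $\mathcal G_e$ and matrices $\Phi_e$ whose reduced problem has a linear scheme with the same schedule.

Subsections A–C prove the lemma, and Subsection D deduces the theorem.

### A. The Evaluators

A *step* is the computation of one transmitted symbol or one output symbol. Step $i$ computes $z_i=\psi_i(u_i)$, where the view $u_i$ lists some inputs and some earlier $z_l$. All these quantities are smooth functions of $x=(x_1,\ldots,x_E)$ on a nonempty open set $\mathcal U$.

A continuous matrix function has constant rank on some nonempty open subset of its domain. We may therefore shrink $\mathcal U$ so that all differentials $du_i$ and $d(u_i,x_e)$ have constant rank. Say that step $i$ *knows* $e$ if these two ranks are equal. Let $\mathcal G_e$ consist of the parties with a step that knows $e$.

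If step $i$ knows $e$, the constant rank theorem shows that $x_e$ is locally a smooth function of $u_i$. Shrink $\mathcal U$ so that this holds throughout. For each such pair $(i,e)$, append $N$ *decoding steps* that compute $x_e$ from $u_i$. They belong to the same party and know the same coordinates as step $i$.

Let $\mathcal O$ be the set of output and decoding steps. Write $o(e,j)$ for the output step that computes $\phi^j(x_e)$.

Let $\mathbf A(x)$ and $\mathbf J(x)$ contain the partial derivatives of the $\psi_i$ with respect to the inputs and to the earlier $z_l$, respectively. Entries outside the relevant view are zero, and $\mathbf J$ is strictly lower triangular. Let $\mathbf C(x)$ consist of the rows of $(\mathbf I-\mathbf J(x))^{-1}$ indexed by $\mathcal O$. The chain rule gives
$$dz=\mathbf A\,dx+\mathbf J\,dz,\qquad dz_{\mathcal O}=\mathbf C\mathbf A\,dx.\tag{4}$$

Let $\mathbf C_e$ consist of the columns of $\mathbf C$ indexed by steps that know $e$. Shrink $\mathcal U$ again so that each $\mathbf C_e$ has constant rank. Choose a rational point $a=(a_1,\ldots,a_E)\in\mathcal U$ with distinct $a_e$.

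### B. Deforming the Scheme

We use the following fact, proved in Appendix A.

**Lemma 5.** Let $\xi'$ be a nonempty sublist of a finite list $\xi$ of variables. Let $c_1,\ldots,c_s\in\mathbb R[[\xi]]$, and let $D_1,\ldots,D_s$ be vector fields with coefficients in $\mathbb R[[\xi]]$. Suppose that $D_i\xi'$ is a nonzero vector for every $i$. Then some polynomial $\Psi(\xi')$ with zero constant term has no representation
$$\Psi=\sum_{i=1}^sc_iw_i,\qquad w_i\in\mathbb R[[\xi]],\quad D_iw_i=0.$$

We claim that
$$\text{the unit vector }\mathbf 1_{o(e,j)}\text{ lies in the column space of }\mathbf C_e(a)\text{ for all }e,j.\tag{5}$$

Suppose that (5) fails for $o=o(e,j)$. Since $\mathbf C_e$ has constant rank, there is a smooth row vector $\ell(x)$ near $a$ with
$$\ell\,\mathbf C_e=0,\qquad\ell_o=1.$$
If step $i$ does not know $e$, then $\ker du_i\not\subseteq\ker dx_e$ at $a$. By constant rank, there is a smooth vector field $D_i$ near $a$ with $D_iu_i=0$ and $(D_ix_e)(a)\ne0$.

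Pass to formal Taylor series in $\xi=x-a$. Write $\hat z_i$ and $\hat u_i$ for the series of $z_i$ and $u_i$ without their constant terms. Write $\hat\psi_i$ for the series of $\psi_i$ at $u_i(a)$, also without its constant term. Then
$$\hat z_i=\hat\psi_i(\hat u_i).\tag{6}$$

Let $\delta:\mathbb R\to\mathbb R$ be a derivation, that is, an additive map satisfying the product rule. It vanishes on $\mathbb Q$. Apply it to power series coefficient by coefficient.

Each coefficient on the right of (6) is an integer polynomial in finitely many coefficients of $\hat\psi_i$ and $\hat u_i$. The input entries of $\hat u_i$ are single variables, which $\delta$ sends to zero. The product rule therefore gives
$$\delta\hat z=w+\mathbf J\,\delta\hat z,\qquad w_i=(\delta\hat\psi_i)(\hat u_i).$$
Hence
$$\delta\hat z_{\mathcal O}=\mathbf Cw.\tag{7}$$
Since $w_i$ is a series in $\hat u_i$, we have $D_iw_i=0$ whenever step $i$ does not know $e$.

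Now let $\Psi(\xi_e)$ be any polynomial with zero constant term. By genericity, the nonconstant Taylor coefficients of $\phi$ at $a_1,\ldots,a_E$ are algebraically independent. A derivation of $\mathbb R$ may be prescribed freely on an algebraically independent set. Indeed, one extends the set to a transcendence basis, and derivations extend through algebraic extensions in characteristic zero [23, Ch. VIII, §5].

Choose $\delta$ to send the coefficients of $\phi^j$ at $a_e$ to those of $\Psi$, and all the other coefficients in this set to zero. The series of a decoding step is a single variable. Thus $\delta\hat z_{\mathcal O}=\Psi(\xi_e)\mathbf 1_o$. Multiplying (7) by $\ell$ yields
$$\Psi(\xi_e)=\sum_{i\text{ does not know }e}(\ell\mathbf C)_i\,w_i,\qquad D_iw_i=0.$$
Neither $\ell\mathbf C$ nor the $D_i$ depend on $\Psi$. This contradicts Lemma 5 and proves (5).

### C. The Linear Scheme

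By (5), each $\mathcal G_e$ is nonempty. Also, there is a matrix $\mathbf B_e$, with nonzero rows only at steps that know $e$, such that the $j$-th column of $\mathbf C(a)\mathbf B_e$ is $\mathbf 1_{o(e,j)}$. Define new step values by
$$z=\mathbf A(a)x+\mathbf J(a)z+\sum_e\mathbf B_e\eta_e.\tag{8}$$
Each step uses only its view and the vectors $\eta_e$ for coordinates that it knows.

By (4), $\mathbf C(a)\mathbf A(a)$ is the differential at $a$ of the original values $z_{\mathcal O}$. So the decoding steps in (8) return $x_e$. The output steps return $\Phi_ex_e+\eta_e$, where $\Phi_e=d\phi(a_e)$. This proves Lemma 4. ∎

### D. Completing the Proof

*Part (a).* Run (8) with $\xi=x-a$ in place of $x$, and with
$$\eta_e=R_e(\xi_e):=\phi(a_e+\xi_e)-\phi(a_e)-\Phi_e\xi_e.$$
The transmitted symbols have the required form. The outputs are $\phi(x_e)-\phi(a_e)$, to which the workers add the known constants.

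It remains to check that each step can be computed from its view. Let $\mathcal E$ be the set of coordinates known by step $i$. Its decoding steps give an identity
$$\xi_{\mathcal E}-\mathbf B'\,(R_e(\xi_e))_{e\in\mathcal E}=\mathbf Hu_i$$
for constant matrices $\mathbf B'$ and $\mathbf H$, where $u_i$ is now the view in (8). The left side has identity differential at zero. By the inverse function theorem, $\xi_{\mathcal E}$ is a smooth function of $u_i$ for $x$ near $a$. Hence so are all the $\eta_e$ used in step $i$.

*Part (b).* With $\eta=0$, scheme (8) delivers $x_e$ to $\mathcal G_e$. With $x=0$, it delivers the blocks of arbitrary vectors $\eta_e$ from $\mathcal G_e$ to the workers. Run the first scheme, and then the second with $\eta_e=\phi(x_e)$.

Each of them needs only one round. An uplink symbol is a linear function of its sender's initial data plus a linear function of earlier broadcasts. The workers send all the first parts at once, and the server restores the second parts in order.

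*Part (c).* In a one-round scheme with all $r_k<N$, no uplink step knows any coordinate. If $0\notin\mathcal G_e$, then no transmission in (8) involves $\eta_e$. Every worker outputs part of $\eta_e$, so every worker lies in $\mathcal G_e$.

Consequently, with $\eta=0$, the uplink and the data of any worker $k$ determine every $x_e$ linearly. The other workers must therefore upload at least $(N-r_k)E$ symbols. Summing over $k$ gives the claim. ∎

## V. Proofs of Theorems 2–4

### A. An Ordering Bound

Fix the linear scheme of Lemma 4 and a list $\pi$ of distinct parties. Let $p_e$ be the first member of $\mathcal G_e$ in the list. Define:

- $\alpha_e$, the number of batches stored by no listed party up to and including $p_e$;
- $\beta_e$, the sum of $m_k$ over the workers listed before $p_e$.

If $\mathcal G_e$ has no listed member, put $\alpha_e=0$ and let $\beta_e$ be the sum of $m_k$ over all listed workers.

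**Lemma 6.** The quantity $E^{-1}\sum_e\max\{\alpha_e,\beta_e\}$ is at most $L_{\rm down}$ if $\pi$ contains only workers. It is at most $L_{\rm up}$ if $\pi$ starts with the server.

*Proof.* If $\alpha_e\ge\beta_e$, mark the entries of $x_e$ counted by $\alpha_e$. Otherwise mark the entries of $\eta_e$ counted by $\beta_e$. Set all unmarked variables to zero. Each marked variable is then output by a listed party that precedes all its listed holders. For entries of $\eta_e$, this uses that $x_e=0$.

Suppose that the link in question carries only zeros. We show by induction along $\pi$ that each party has zero initial data and zero outputs. Its marked data were output by earlier parties, so they vanish. Its outputs then vanish by linearity. In the uplink case, the server comes first, and the same reasoning shows that the downlink vanishes.

Thus all marked variables vanish. The linear map from marked variables to link symbols is injective. ∎

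Now fix a nonempty $\mathcal S\subseteq[K]$, and list its workers by independent uniform times in $[0,1]$. For the uplink, put the server in front. If the server is listed and belongs to $\mathcal G_e$, then $\alpha_e=N$. The next lemma covers all other coordinates.

**Lemma 7.** Suppose that $r_k\le\mu_kN$ and $\mu_k\le\bar\mu<1$. Let $g=|\mathcal G_e\cap\mathcal S|$. Then
$$\mathbb E\beta_e=\frac{m(\mathcal S\setminus\mathcal G_e)}{g+1}.\tag{9}$$
If $g\ge1$ and $\tau$ is the time of $p_e$, then for $0<s\le1$,
$$\mathbb E[\alpha_e\mathbf 1_{\tau\le s}]\ge(1-\bar\mu)Ng\int_0^s(1-y)^{g-1+\mu(\mathcal S)/(1-\bar\mu)}\,dy.\tag{10}$$

*Proof.* A worker in $\mathcal S\setminus\mathcal G_e$ precedes the $g$ evaluators with probability $1/(g+1)$. This gives (9).

Let $t_n=|\mathcal K_n\cap\mathcal S|$. Fix $k\in\mathcal G_e\cap\mathcal S$ and $n\notin\mathcal Z_k$. The probability that $p_e=k$, that $\tau\le s$, and that $n$ is counted by $\alpha_e$ is at least $\int_0^s(1-y)^{g-1+t_n}dy$.

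There are at least $(1-\bar\mu)N$ such batches. Since $\sum_nt_n\le N\mu(\mathcal S)$, their average $t_n$ is at most $\mu(\mathcal S)/(1-\bar\mu)$. The integral is convex and decreasing in $t_n$. Apply Jensen's inequality and sum over $k$. ∎

### B. The Converse Bounds

*Theorem 2(a).* With $\bar\mu=1/2$ and $s=1$, inequality (10) becomes
$$\mathbb E\alpha_e\ge\frac{Ng}{2g+4\mu(\mathcal S)}.\tag{11}$$

Let $L$ be either load. To prove $L\ge\Gamma/12$, we may assume $L<N/12$. Apply Lemma 6 to the list $(k)$ or $(0,k)$. Every $e$ with $k\in\mathcal G_e$ has $\alpha_e\ge N/2$, so worker $k$ lies in fewer than $E/6$ of the sets $\mathcal G_e$.

Fix $\mathcal S$. By Markov's inequality, at least half of the coordinates satisfy $m(\mathcal S\setminus\mathcal G_e)\ge m(\mathcal S)/2$. For such a coordinate, take the first case below that applies.

- If the server is listed and lies in $\mathcal G_e$, then $\alpha_e=N$.
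- If $g=0$, then $\beta_e=m(\mathcal S)$.
- If $g\ge\mu(\mathcal S)$, then $\mathbb E\alpha_e\ge N/6$ by (11).
- Otherwise, (9) and (11) give
$$\mathbb E\alpha_e\cdot\mathbb E\beta_e\ge\frac{Ng}{6\mu(\mathcal S)}\cdot\frac{m(\mathcal S)}{4g}=\frac{N\,m(\mathcal S)}{24\mu(\mathcal S)}.$$

In each case, $\mathbb E\max\{\alpha_e,\beta_e\}$ is at least one sixth of the minimum in (2). Lemma 6 gives $L\ge\Gamma/12$.

Next take $\mathcal S=[K]$. If $\mathcal G_e$ has a listed member, then $\mathbb E\alpha_e\ge N/(2+4\rho)\ge N/(5\rho)$. For the uplink this covers every coordinate, so $L_{\rm up}\ge N/(5\rho)$.

If $L_{\rm up}\le N/2$, the list $(0)$ shows that at most $E/2$ of the sets $\mathcal G_e$ contain the server. The others contain a worker. Hence $L_{\rm down}\ge N/(10\rho)$, which completes the proof of Theorem 2(a).

*Theorem 3.* Put
$$g_0=\sqrt{M\rho/N},\qquad\Lambda_0=\sqrt{NM/\rho}=Ng_0/\rho=M/g_0.$$
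The hypotheses say that $1\ll g_0\ll\rho\ll K$. Take $\mathcal S=[K]$ and $\mu_k=\bar\mu=\rho/K$. By Lemma 6, it suffices to show, uniformly in $e$, that
$$\mathbb E\max\{\alpha_e,\beta_e\}\ge(2-o(1))\Lambda_0.$$

If the server is listed and lies in $\mathcal G_e$, this follows from $N\gg\Lambda_0$. If $g\le g_0/3$, then (9) gives $\mathbb E\beta_e\ge(3-o(1))\Lambda_0$. If $g\ge3g_0$, then (10) with $s=1$ gives the same bound for $\mathbb E\alpha_e$.

In the remaining case, let $s=(g_0\rho)^{-1/2}$. Since $s\rho\to\infty$ and $g=o(\rho)$, inequality (10) gives
$$\mathbb E[\alpha_e\mathbf 1_{\tau\le s}]\ge(1-o(1))Ng/\rho.$$
Also, $\Pr\{\tau\le s\}\le gs$ and $\mathbb E[\beta_e\mid\tau]\le M\tau$. Therefore
$$\mathbb E[\beta_e\mathbf 1_{\tau\le s}]\le Mgs^2\le3M/\rho=o(\Lambda_0).$$
Combining these estimates with (9),
$$\mathbb E\max\{\alpha_e,\beta_e\}\ge\mathbb E[\alpha_e\mathbf 1_{\tau\le s}]+\mathbb E[\beta_e\mathbf 1_{\tau>s}]\ge(1-o(1))\left(\frac{Ng}\rho+\frac Mg\right)\ge(2-o(1))\Lambda_0.$$

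*Theorem 4.* Apply Theorem 2(a) with $\mu_k=\mu$. The set $\mathcal S=[K]$ gives $\Gamma\ge\sqrt{K/\mu}$. ∎

### C. The Achievable Schemes

*Theorem 2(b).* Consider a shuffle in which worker $k$ wants at most $b_kP_p(\mathcal T)E$ symbols whose set of holders is $\mathcal T$, for each nonempty $\mathcal T\not\ni k$. Apply Lemma 2 to every $\mathcal Q$ with $|\mathcal Q|\ge2$. Since $P_p(\mathcal Q\setminus\{k\})\le P_p(\mathcal Q)/p_k$, the downlink load is at most
$$\sum_{\mathcal Q\ne\emptyset}P_p(\mathcal Q)\max_{k\in\mathcal Q}\frac{b_k}{p_k}\le\theta+\sum_k(b_k-\theta p_k)^+\qquad\text{for every }\theta\ge0.\tag{12}$$
Here we bounded the maximum by $\theta+\sum_{k\in\mathcal Q}(b_k/p_k-\theta)^+$. The uplink load is at most twice the downlink load.

If $\Lambda=N$, upload and broadcast all inputs. Otherwise put $\nu_k=\Lambda\mu_k/N$. Then $\sum_k\nu_k\ge1$, so $P_\nu(\emptyset)<1/2$. There is therefore a rational probability distribution on nonempty sets of workers that is bounded by $2P_\nu$. Choose the sets $\mathcal G_e$ with these frequencies. Worker $k$ evaluates at most $2\nu_kE$ coordinates.

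In the first round, apply (12) with $b_k=4N\nu_k$, $p_k=\mu_k/2$ and $\theta=8\Lambda$. The downlink load is at most $8\Lambda$.

In the second round, take $b_k=2m_k$, $p_k=\nu_k$ and $\theta=2\Lambda$. The downlink load is at most $2\Lambda+2m(\mathcal S)$, where
$$\mathcal S=\{k:m_k>\Lambda^2\mu_k/N\}.$$
If $\mathcal S\ne\emptyset$, both $N$ and $\sqrt{Nm(\mathcal S)/\mu(\mathcal S)}$ exceed $\Lambda\ge\Gamma$. Definition (2) then forces $m(\mathcal S)\le\Lambda$. The two rounds together have loads at most $(24\Lambda,12\Lambda)$.

For the other load pair, upload all inputs and make the server an evaluator of every coordinate. Repeat the construction with $\Gamma$ in place of $\Lambda$, now allowing the set of evaluating workers to be empty. For each nonempty $\mathcal Q$, the server itself broadcasts the sum of the padded strings. Bound (12) still applies, and the loads are at most $(N,12\Gamma)$.

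*Theorem 3.* Use the symmetric placement, and let $\mathcal G_e$ range equally over the $g$-subsets of $[K]$. In the first round, apply Lemma 2 to all $(\rho+1)$-subsets, with $b=NgE/\big(K\binom K\rho\big)$. In the second round, apply it to all $(g+1)$-subsets, with $b=ME/\big(K\binom Kg\big)$. This gives (3). Both loads are at most $Ng/\rho+M/g$. Take $g=\lceil g_0\rceil$.

*Theorem 4.* Take a graph from Lemma 3 with $2K\le V\le2C^2K$. At least half of its vertices have at most $4V^{1-\epsilon'}$ missing edges. Keep $K$ of these vertices, and use them to index both workers and batches. Worker $k$ stores batch $n$ if $n=k$ or if $n$ is not adjacent to $k$. Then $r_k=o(K)$, and the remaining edges split into $O(K^{1+\epsilon})$ induced matchings.

Let $\mathcal G_e$ range equally over the $g$-subsets, where $g=\lceil\sqrt K\rceil$. Let $\mathbf v_{n,k}$ be the restriction of $\mathbf v_n$ to the $gE/K$ coordinates evaluated by worker $k$. As in [21], the server broadcasts, for each matching, the sum of $\mathbf v_{n,k}+\mathbf v_{k,n}$ over its edges $\{k,n\}$.

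The matching is induced, so a worker $k$ matched to $n$ knows every term except $\mathbf v_{n,k}$ and decodes that term. To form the sum, the server obtains the known terms from one such worker $k$, already added together, and obtains $\mathbf v_{n,k}$ from worker $n$.

Both loads of this round are $O(K^{1+\epsilon}g/K)=O(K^{1/2+\epsilon})$. The second round is the one used for Theorem 3, and its loads are at most $K/g\le\sqrt K$. ∎

## VI. Conclusion

For a generic coordinate-wise update, every smooth scheme must assemble each coordinate at some party and distribute the result from the parties that assemble it. Two linear shuffles are therefore optimal within a factor of two for every placement. Balancing them gives a square-root gain from replication, which omniscience cannot obtain and which linear updates can exceed.

Two limitations remain. Over finite alphabets, we have not proved a converse for schemes that exploit the full description of the update. The constructions also use very long vectors and, except in Theorem 4, very many batches.

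## Appendix A: Proof of Lemma 5

Let $\mathcal F$ be the fraction field of $\mathbb R[[\xi]]$. We work with linear differential operators whose coefficients lie in $\mathcal F$.

Let $P$ be such an operator and let $D$ be a vector field. We first find an operator
$$Q=D^d+\sum_{l<d}b_lD^l,\qquad b_l\in\mathcal F,\tag{13}$$
such that $QPw=0$ whenever $Dw=0$.

Put $P_0=P$ and $P_{l+1}=DP_l-P_lD$. If $Dw=0$, then $D^lPw=P_lw$ by induction. Taking the commutator with a vector field does not raise the order of an operator. All $P_l$ therefore lie in one finite-dimensional $\mathcal F$-vector space. Hence $P_d+\sum_{l<d}b_lP_l=0$ for some $d\ge0$ and some $b_l\in\mathcal F$. This gives (13).

Let $\mathcal L_0$ be the identity. For $i=1,\ldots,s$, apply this construction to $D_i$ and the operator $w\mapsto\mathcal L_{i-1}(c_iw)$. Call the result $Q_i$, with leading term $D_i^{d_i}$, and put $\mathcal L_i=Q_i\mathcal L_{i-1}$. Then $\mathcal L_s$ annihilates every sum $\sum_ic_iw_i$ with $D_iw_i=0$.

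For each $i$, the real linear forms $\lambda(\xi')$ with $D_i\lambda=0$ form a proper subspace. Choose a nonzero $\lambda$ outside all these subspaces. For a polynomial $f(t)$ over $\mathcal F$ and a positive integer $t$,
$$D_i\big(f(t)\lambda^t\big)=\left((D_if)(t)+t\,f(t)\frac{D_i\lambda}{\lambda}\right)\lambda^t.$$
It follows that $\mathcal L_s\lambda^t=p(t)\lambda^t$, where $p$ is a polynomial over $\mathcal F$ with leading coefficient
$$\prod_i(D_i\lambda/\lambda)^{d_i}\ne0.$$
Since $\mathcal F$ has characteristic zero, $p(t)\ne0$ for some positive integer $t$. The polynomial $\Psi=\lambda^t$ is not annihilated by $\mathcal L_s$, so it has no representation of the stated form. ∎

## Appendix B: Proof of Proposition 1

Let $\mathcal H$ be the family of $h$-subsets of $[K]$, and let $b=|\mathcal H|$. An *array of order $s$* has one cell for each $(T_1,\ldots,T_s)\in\mathcal H^s$. This cell contains $a$ symbols, known to all workers in $T_1\cup\cdots\cup T_s$.

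We prove the following claim by induction on $s$. Let $F$ be a linear map from such arrays to $\mathbb F^m$, where $ab^s\le2^{s-1}m$. Then its values on $b^s$ arrays are linear functions of strings $W_T$, $T\in\mathcal H$. Each $W_T$ has at most $smb^{s-1}$ symbols and can be computed linearly by every worker in $T$.

For $s=1$, let $W_T$ consist of cell $T$ from all $b$ arrays.

For $s>1$, divide the arrays into $b^{s-1}$ groups of size $b$, and index each group by $U\in\mathcal H$. Let $u_{T,U}$ be the slice $T_1=T$ of array $U$. Let $F_T$ be the part of $F$ that acts on slice $T$. Then
$$\sum_TF_Tu_{T,U}=\sum_{T\ne U}F_T(u_{T,U}+u_{U,T})+\Big[F_Uu_{U,U}-\sum_{T\ne U}F_Tu_{U,T}\Big].$$
The bracket is known to the workers in $U$. Over all groups, it contributes $mb^{s-1}$ symbols to $W_U$.

Within a group, the sums $u_{T,U}+u_{U,T}$ form one array of order $s-1$, with $a'=a\binom b2$ symbols per cell. The first terms on the right, for all $U$, are a linear function of this array with $m'=bm$ outputs. We have $a'b^{s-1}\le2^{s-2}m'$. By induction, these terms add at most $(s-1)mb^{s-1}$ symbols to each string. This proves the claim.

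Place the batches as an array of order $t$, so that $r_k\le thN/K$. Apply the claim to each $\phi_k$, with $m=N/K$. Its hypothesis holds because $2^{t-1}\ge K$. Worker $k$ then needs at most $tNE/(Kb)$ symbols known to each $h$-set that does not contain it. Applying Lemma 2 to all $(h+1)$-sets gives both loads at most
$$\binom K{h+1}\frac{h+1}{h}\cdot\frac{tN}{Kb}\le\frac{tN}h=\frac{t^2N}\rho.\qquad∎$$

## Appendix C: Proof of Proposition 2

We use a compression argument of the kind familiar from black-box lower bounds [24]. Consider the pairs $(x,\eta)\in\mathbb F_q^{(N+M)E}$ with distinct $x_1,\ldots,x_E$. They form a fraction at least $2^{-E}$ of all pairs. For each, run the scheme on the update that maps $x_e$ to $\eta_e$ and all other arguments to zero.

For every party and every $e$, record the index of the party's first evaluation at $x_e$, or that there is none. There are at most $(\kappa+1)^{(K+1)E}$ records. Some record is thus shared by a set $\mathcal C$ with
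$$|\mathcal C|\ge q^{(N+M-\varepsilon)E}.$$
Let $\mathcal G_e$ consist of the parties that evaluate at $x_e$ according to this record. It is nonempty, since otherwise changing $\phi(x_e)$ would not change the outputs.

On $\mathcal C$, a party can be simulated from its view and the vectors $\eta_e$ for which it lies in $\mathcal G_e$. At the recorded index, the argument of its evaluation is $x_e$. Answer that evaluation, and any repetition of it, by $\eta_e$. Answer all other evaluations by zero. This solves the reduced problem on $\mathcal C$, with $\Phi_e=0$.

Mark variables as in Lemma 6. The induction in its proof shows that two points of $\mathcal C$ coincide if they have the same unmarked variables and the same link symbols. Hence
$$\log_q|\mathcal C|\le LE+(N+M)E-\sum_e\max\{\alpha_e,\beta_e\}.$$
Lemma 6 therefore holds with $L+\varepsilon$ in place of $L$. Section V-B uses the scheme only through that lemma and the nonemptiness of the $\mathcal G_e$. ∎
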